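# Sparse Perturbations Identify Latents without Injective Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification guarantees for representation learning usually assume that an observation determines its latent state. Ahuja, Hartford and Bengio (2022) recover latents from sparse perturbations under this assumption, together with analytic mixing, a known latent dimension $d$, and a regularity condition on the learned encoder. We remove all four requirements. Our mixing functions need only satisfy a counting inequality. It holds for every injective map, and it holds almost surely after an arbitrarily small random perturbation of any locally Lipschitz map, even a scalar one. For every such mixing function, the latents and their dimension are identified up to an affine map if and only if the perturbations generate a dense subgroup of $\mathbb R^d$. Sparsity then gives identification up to permutation and scaling from $d+1$ perturbations, or from $2d$ if all must be one-sparse. Both numbers are optimal, even under injective mixing. The proof rests on a rigidity theorem for arrays of latent states indexed by $\mathbb Z^{d+1}$.

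## 1 Introduction

Hold up a phone in a room with poor reception and watch the signal strength. Move it a little to the left, forward or up, and the reading changes. No reading tells you where the phone is, since a whole surface of positions gives the same number. Now suppose that someone hands you a pile of records, each listing the reading at an unknown position and the readings after a few fixed, unknown moves from there. You do not know the signal field, or even that space has three dimensions. Can you recover the positions?

This is the perturbation model of Ahuja, Hartford and Bengio (2022a), henceforth AHB, with a sensor that loses information. Their main theorem identifies $d$ latents up to permutation and scaling from $d$ one-sparse perturbations. It assumes that the mixing function $g$ is injective and analytic, that $d$ is known, and that the learned encoder satisfies a regularity condition. They name the removal of injectivity and of the known dimension as problems for future work.

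One might try stacking the observations of a scene until the stack determines the latent state, and then applying their theorem. This does not work. We never see the stack that belongs to a *perturbed* state, so the pairs that their argument needs are missing. Section 4 gives a model in which the stack is injective and identification still fails. We show that for typical $g$ the missing pairs are nevertheless forced by the distribution of the data. Our contributions are the following.

- We replace injectivity by a weaker condition on $g$ alone, which holds for typical maps with any number of outputs, including one (Proposition 1).
- Under this condition, we characterize exactly the sets of perturbations that give affine identification. The latent dimension is identified too, and the learner's functions need only be measurable (Theorem 1).
- We obtain identification up to permutation and scaling with the least possible number of perturbations (Theorem 2). A typical scalar sensor needs no more perturbations than an injective one.
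- We carry the guarantees for blocks of latents, overlapping or not, over to this setting (Theorem 3).

## 2 Related works

Locatello et al. (2020) and Brehmer et al. (2022) identify latents from pairs of observations under invertible mixing. AHB, the closest work to ours, allow arbitrary dependence among the latents and use a fixed set of shifts. They build on Ahuja et al. (2022b), where latents are identified up to maps that commute with the mechanisms. Our lower bound uses such a map. Von Kügelgen et al. (2025) treat unpaired shifts, with Gaussian latents, diffeomorphic mixing and known dimension. Lachapelle et al. (2022, 2024) describe the entanglement that a sparsity pattern leaves. Our step from affine to blockwise identification is linear algebra of the kind used there and by AHB.

Several works relax injectivity. Yao et al. (2024) use views that are each invertible on a subset of the latents. Tolle et al. (2026) allow masked observations if the masked decoders remain injective. Gao and Sick (2026) allow partial channels if the full state is sometimes visible. Matthes et al. (2026) allow non-invertible mixing under structural conditions on how the factors act on the observations. Chen et al. (2024) assume that a temporal window determines the state, and use conditional independence and sufficient variability of the transitions. We have no full view, no trajectories and no independence. To our knowledge, no earlier result identifies the latents in the model of AHB when $g$ has fewer outputs than inputs.

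Delay embedding theorems (Takens, 1981; Sauer et al., 1991; Barański et al., 2020) show that enough generic measurements determine a state. They recover it only up to a nonlinear change of coordinates, which is the ambiguity we must remove. The proof of Proposition 1 follows the polynomial perturbation method of Sauer et al. Our counting inequality is modelled on the predimension inequalities of model theory (Hrushovski, 1993), in particular those for generic functions (Koiran, 2003). The facts about dense subgroups, including Lemma 1, are classical. The main new arguments are Lemmas 2–4.

## 3 Latent identification under non-injective mixing

**Data generation process.** All maps are Borel measurable. A random vector has a *positive density* if it has a Lebesgue density that is positive almost everywhere. The perturbations are $\Delta=(\delta_1,\dots,\delta_m)$ with $\delta_k\in\mathbb R^d$, and we set $\delta_0=0$.

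**Assumption 1.** *The latent $Z$ has a positive density on $\mathbb R^d$. For a map $g:\mathbb R^d\to\mathbb R^n$, the learner observes*
$$X=(X_0,\dots,X_m)=G(Z),\qquad G(z)=\big(g(z),\,g(z+\delta_1),\dots,g(z+\delta_m)\big).$$

The dimension $d$, the map $g$, the perturbations and the law of $Z$ are all unknown. As in AHB, we work at the population level.

Some condition on $g$ is needed, since $g$ could be constant. For a finite set $P\subset\mathbb R^d$, let
$$\kappa(P)=|P|-|g(P)|$$
count the coincidences among the values of $g$ on $P$. Let $\dim_{\mathbb Q}P$ be the largest number of vectors in $P$ that are linearly independent over $\mathbb Q$.

**Assumption 2.** *Every finite $P\subset\mathbb R^d$ satisfies $\kappa(P)\le d\,\dim_{\mathbb Q}P$.*

Once its rational relations are fixed, $P$ has $d\dim_{\mathbb Q}P$ real degrees of freedom. The assumption allows one coincidence for each. Every injective map satisfies it, because then $\kappa=0$. So do typical non-injective maps.

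**Proposition 1.** *Let $d,n\ge1$, and let $g_0:\mathbb R^d\to\mathbb R^n$ be locally Lipschitz. Let $\xi_\alpha\in\mathbb R^n$, indexed by multi-indices $\alpha\in\mathbb N_0^d$, be independent random vectors that have densities and satisfy $\sup_\alpha\mathbb E\|\xi_\alpha\|<\infty$. With probability one, Assumption 2 holds for*
$$g(z)=g_0(z)+e^{-\|z\|^2/2}\sum_\alpha \xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}. \tag{1}$$

If $\xi_\alpha\sim\mathcal N(0,\sigma^2I)$, the added term is a Gaussian process with the squared exponential kernel. If instead $\sum_\alpha\|\xi_\alpha\|^2\le\eta^2$, Cauchy–Schwarz gives $\sup_z\|g(z)-g_0(z)\|\le\eta$. The function $g$ is drawn once and then fixed. The exceptional event does not depend on $\Delta$, so the perturbations may be chosen after $g$.

**Learning objective.** AHB seek an encoder of single observations that satisfies
$$f(X_k)=f(X_0)+\delta'_k,\qquad k=1,\dots,m, \tag{2}$$
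where the guesses $\delta_k'$ span $\mathbb R^d$. When $g$ loses information, the encoder must read the whole tuple. Our learner therefore chooses a dimension $d'\ge1$, an encoder $f:(\mathbb R^n)^{m+1}\to\mathbb R^{d'}$, a decoder $g':\mathbb R^{d'}\to\mathbb R^n$, and guesses $\delta'_1,\dots,\delta'_m\in\mathbb R^{d'}$, with $\delta'_0=0$. These form a *solution* if
$$g'\big(f(X)+\delta'_k\big)=X_k\ \text{ a.s. for }k=0,\dots,m,\qquad f(X)\text{ has a positive density on }\mathbb R^{d'}. \tag{3}$$

The density requirement mirrors Assumption 1. Without it, the learner could squeeze its codes into a small ball, place the guesses far apart, and fit an unrelated decoder on each translate of the ball.

### 3.1 Sparse perturbations

We begin with affine identification, for which sparsity plays no role. It is governed by the group
$$\Gamma=\mathbb Z\delta_1+\dots+\mathbb Z\delta_m .$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

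*(a) If $\Gamma$ is dense in $\mathbb R^d$, then (3) has a solution. Every solution has $d'=d$, and there are an invertible matrix $A$ and a vector $c$ such that*
$$f(X)=AZ+c\ \text{ a.s.},\qquad \delta'_k=A\delta_k\ \text{ for all }k,\qquad g'(Az+c)=g(z)\ \text{ for a.e. }z.$$

*(b) If $\Gamma$ is not dense, there is a non-affine analytic diffeomorphism $\varphi$ of $\mathbb R^d$ such that the latent $\varphi(Z)$, the mixing function $g\circ\varphi^{-1}$ and the same $\Delta$ generate the same $X$. If some solution recovers $Z$ up to an invertible affine map, then another solution, with $\delta'_k=\delta_k$, outputs $\varphi(Z)$.*

All proofs are in the Appendix. For (a), we walk along the lattice generated by $d+1$ of the learner's guesses. At each site we record the true latent that explains the learner's tuple there. Each site then has $d$ free parameters but must satisfy $d+1$ equations. The difficulty is that these equations can repeat or become trivial. We show that Assumption 2 nevertheless forces the recorded latents to move by the true perturbations, outside a null set.

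For injective $g$, the same criterion governs AHB's identity (2). If $\Gamma$ is dense, Lemma 1 applied to $f\circ g$ gives affine identification. Otherwise $\varphi\circ g^{-1}$ is a non-affine solution.

#### 3.1.1 Non-overlapping perturbations

A vector is *one-sparse* if it has exactly one nonzero entry. The next result is our counterpart of AHB's main theorem.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\Gamma$ is dense, and $\delta_i=b_ie_i$ with $b_i\ne0$ for $i=1,\dots,d$. Every solution whose guesses for these perturbations are one-sparse satisfies*
$$f(X)=\Pi\Lambda Z+c\quad\text{a.s.},$$
*with $\Pi$ a permutation matrix and $\Lambda$ invertible and diagonal. Such solutions exist. The group $\Gamma$ is dense in both of the following designs.*

1. *$m=d+1$ and $\delta_{d+1}=v$, where $1,v_1/b_1,\dots,v_d/b_d$ are linearly independent over $\mathbb Q$. This holds for almost every $v$.*
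2. *$m=2d$ and $\delta_{d+i}=\tilde b_ie_i$, where each $\tilde b_i/b_i$ is irrational.*

*Both counts are optimal. The failure in Theorem 1(b) occurs for every design with $m\le d$, and for every design of fewer than $2d$ one-sparse perturbations.*

Consider AHB's environment of moving balls, and replace its camera by one light meter with a typical response. Two incommensurate steps along each coordinate then determine the number of coordinates and each coordinate itself, up to order, unit and origin. With the first design, $d+2$ real numbers per scene suffice.

#### 3.1.2 Overlapping perturbations

For $\mathcal B\subseteq\{1,\dots,d\}$, write $\mathbb R^{\mathcal B}$ for the vectors supported in $\mathcal B$.

**Assumption 3.** *There are groups $I_1,\dots,I_s\subseteq\{1,\dots,m\}$ and blocks $\mathcal B_1,\dots,\mathcal B_s$ such that $\{\delta_k:k\in I_j\}$ spans $\mathbb R^{\mathcal B_j}$. The learner's guesses for $I_j$ are supported in a common set $\mathcal B'_j$ of size $|\mathcal B_j|$.*

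The learner needs the groups and the block sizes, but not the blocks. Perturbations outside the groups are unrestricted.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\Gamma$ is dense. The outputs of the solutions are exactly the vectors $\Pi MZ+c$, where $\Pi$ is a permutation matrix, $M$ is invertible, and*
$$M_{il}=0\quad\text{whenever some block contains }l\text{ but not }i. \tag{4}$$

If the blocks form a partition, $M$ is block diagonal. If they include two partitions, $M$ is block diagonal for the common refinement. If they are all the cyclic intervals of a length $p<d$, then $M$ is diagonal. These are the conclusions of AHB's Theorems 2–4. In each case the perturbations span $\mathbb R^d$, so almost any one additional perturbation makes $\Gamma$ dense.

## 4 Examples

We report no experiments. Two exact examples show the role of the hypotheses.

**Why $d$ perturbations are too few.** Let $d=2$, $g(z)=z$ and $\Delta=(e_1,e_2)$. The analytic bijection
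$$f(z)=(z_1,\ z_2+\sin2\pi z_1)$$
solves (2) with the correct one-sparse guesses, yet it mixes the latents.

AHB exclude this encoder through their regularity condition (their Assumption 3). It asks that $a=f\circ g$ be analytic and that certain sets of mean-value points have positive measure. Their proof applies it with the increments $\delta_k$. For a solution of (2), those sets are then the zero sets of the entries of $\nabla^2a_i(\cdot)\,\delta_k$. An analytic function that vanishes on a set of positive measure vanishes everywhere. So, for spanning $\Delta$, an analytic solution meets the condition exactly when $a$ is already affine. The extra perturbations in Theorem 2 are the unavoidable cost of dropping it.

**Why an injective tuple is not enough.** Let $d=3$ and $g(z)=z_1z_2+z_3$. Take any number of one-sparse perturbations, with at least one on each coordinate. A step $\beta$ along $e_1$, $e_2$ or $e_3$ changes $g$ by $\beta z_2$, $\beta z_1$ or $\beta$, respectively. Hence $G$ has a polynomial left inverse. Now put
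$$\hat z=\big(z_1,\ \tfrac12z_2,\ z_3+\tfrac12z_1z_2\big).$$
For every real $\beta$,
$$g(\hat z+2\beta e_1)=g(z+\beta e_1),\qquad g(\hat z+\beta e_j)=g(z+\beta e_j)\quad(j=2,3).$$
The map $z\mapsto\hat z$ is a diffeomorphism. It therefore gives an entangled solution of (3) with one-sparse guesses, even when $\Gamma$ is dense. Thus Assumption 2 cannot be replaced by injectivity of $G$. By Proposition 1, an arbitrarily small change to $g$ removes the ambiguity for all dense $\Gamma$ at once.

## 5 Discussion and limitations

For typical mixing functions, identification depends only on the group generated by the perturbations, and the number of sensors is irrelevant.

Assumption 2 is sufficient, and we do not claim that it is necessary. It fails for maps that are constant on an open set, and it can fail under exact symmetries or total occlusion. Our proof uses full support and the same shifts for all scenes. The results concern exact solutions and give no sample complexity or optimization guarantee. We expect quantitative versions to depend on how well the perturbations can be approximated by a lattice.

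## 6 Appendix

Section 6.1 proves the results above. Section 6.2 extends them to generative models that have no encoder.

### 6.1 Proofs

We use four standard facts.

- **(F1)** A subgroup of $\mathbb R^d$ is dense if and only if no nonzero $\omega\in\mathbb R^d$ has an integer inner product with all its elements. A discrete subgroup has rank at most $d$ (Bourbaki, 1989, Ch. VII, §1).
- **(F2)** For $t\in\mathbb R^m$ there are integers $q_i\ge1$ and vectors $w^i\in\mathbb Z^m$ with $q_it-w^i\to0$ (Dirichlet's approximation theorem).
- **(F3)** In Euclidean spaces, an injective Borel map on a Borel set has a Borel image and a Borel inverse. In Polish spaces, projections of Borel sets are universally measurable (Kechris, 1995, §15.A and Theorem 21.10).
- **(F4)** For measurable $h$, we have $h(\cdot+v)\to h$ in measure on bounded sets as $v\to0$.

#### 6.1.1 Typical mixing functions

**Proof of Proposition 1.** Discarding output coordinates can only increase $\kappa$, so we may take $n=1$. For every $R>0$, the sum $\sum_\alpha|\xi_\alpha|R^{|\alpha|}/\sqrt{\alpha!}$ has finite expectation. Hence the series in (1) is almost surely analytic on $\mathbb R^d$.

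Suppose that $P=\{p_1,\dots,p_q\}$ has $\dim_{\mathbb Q}P=s$ and $\rho:=\kappa(P)>ds$. Write
$$p_i=p_i(t)=\sum_{l=1}^s C_{il}t_l,\qquad C\in\mathbb Q^{q\times s},\quad t\in(\mathbb R^d)^s.$$
Choose one point in each fibre of $g|_P$, and equate its value to the value at each other point of that fibre. This gives
$$H\,\big(g(p_i(t))\big)_{i\le q}=0 \tag{5}$$
for an integer $\rho\times q$ matrix $H$ of rank $\rho$. There are countably many pairs $(C,H)$. It suffices to fix one and show that, almost surely, (5) has no solution in the open set $U$ of those $t$ for which the $p_i(t)$ are distinct. This event is measurable by (F3).

Condition on the coefficients with $|\alpha|\ge q$, and collect the others in $\theta\in\mathbb R^J$. Then (5) reads $D(t)\theta=h(t)$, where $D$ is smooth and $h$ is locally Lipschitz. Polynomials of degree less than $q$ interpolate arbitrary values at $q$ distinct points. Hence $D(t)$ has rank $\rho$ on $U$.

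Cover $U$ by the finitely many open sets on which a given $\rho\times\rho$ minor of $D$ is nonzero. On each, the equation expresses $\rho$ coordinates of $\theta$ as locally Lipschitz functions of $t$ and the other $J-\rho$ coordinates. The vectors $\theta$ that admit a solution therefore lie in finitely many locally Lipschitz images of open subsets of $\mathbb R^{ds+J-\rho}$. Since $ds+J-\rho<J$, these images are null. The vector $\theta$ has a density, so Fubini's theorem finishes the proof. ∎

#### 6.1.2 Maps that respect shifts

**Lemma 1.** *Let $h:\mathbb R^p\to\mathbb R^q$ be measurable, with $h(x+\alpha_k)=h(x)+\beta_k$ for a.e. $x$ and $k=1,\dots,m$. There is a linear map $L$ with $L\alpha_k=\beta_k$ for all $k$. If the $\alpha_k$ generate a dense subgroup, then $h(x)=Lx+c$ a.e. for some $c$.*

**Proof.** For each $w\in\mathbb Z^m$ we have $h(x+\sum_k w_k\alpha_k)=h(x)+\sum_k w_k\beta_k$ a.e. Suppose that $\sum_k t_k\alpha_k=0$ with $t\in\mathbb R^m$, and take $q_i,w^i$ from (F2). Then $\sum_kw^i_k\alpha_k\to0$, so (F4) gives $\sum_kw^i_k\beta_k\to0$. Hence $q_i\sum_kt_k\beta_k\to0$, which forces $\sum_kt_k\beta_k=0$. Thus $\alpha_k\mapsto\beta_k$ extends to a linear map $L$.

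The function $h-L$ is a.e. invariant under each element of the group generated by the $\alpha_k$. If this group is dense, (F4) extends the invariance to every translation. By Fubini's theorem, $h-L$ is then a.e. constant. ∎

#### 6.1.3 Rigidity of arrays

In this subsection Assumption 2 holds, $r=d+1$, and $\delta_1,\dots,\delta_r$ are linearly independent over $\mathbb Q$. For $w\in\mathbb Z^r$ write $w\cdot\delta=\sum_{k\le r}w_k\delta_k$. The map $w\mapsto w\cdot\delta$ is injective. We denote its image by $\Gamma_0$ and call the cosets of $\Gamma_0$ in $\mathbb R^d$ *orbits*.

An array $Y:\mathbb Z^r\to\mathbb R^d$ is *consistent* if
$$g\big(Y(w)+\delta_k\big)=g\big(Y(w+e_k)\big)\qquad\text{for all }w\in\mathbb Z^r,\ 1\le k\le r. \tag{6}$$
Its *offset* is $u(w)=Y(w)-w\cdot\delta$. An array is *straight* if its offset is constant. Straight arrays are consistent, and so are translates $Y(\cdot-v)$ of consistent arrays.

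We first derive two counting bounds. If a finite set $P$ meets at most $s$ orbits, then $\dim_{\mathbb Q}P\le s+r$, so
$$\kappa(P)\le d(s+r). \tag{7}$$

For a finite family $\mathcal C$ of orbits, let $Q(\mathcal C)$ be the set of points of $\bigcup\mathcal C$ that share their $g$-value with another point of $\bigcup\mathcal C$. Every finite subset of $Q(\mathcal C)$ lies in a finite $P\subset\bigcup\mathcal C$ on which all fibres of $g$ have at least two points. Such a set has $|P|\le2\kappa(P)$. This gives the first bound,
$$|Q(\mathcal C)|\le2d(|\mathcal C|+r). \tag{8}$$

Next, let $F\subseteq F'$ be finite sets with $g(F+\delta_k)\subseteq g(F')$ for $1\le k\le r$. Suppose that $F'$ meets $s$ orbits, and that $h$ orbits $O$ satisfy $F\cap O=F'\cap O\neq\emptyset$. The second bound is
$$rh\le d(s+r). \tag{9}$$
To see this, identify each of the $h$ orbits with $\mathbb Z^r$ by choosing a base point. Pick $p_O\in F\cap O$ with the largest coordinate sum. The $rh$ points $p_O+\delta_k$ are distinct and lie outside $F'$, but their values lie in $g(F')$. Adding them to $F'$ gives a set with $\kappa\ge rh$ that meets $s$ orbits, and (7) applies.

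**Lemma 2.** *Every consistent array either has a finite image or has an offset that is constant outside a finite set.*

**Proof.** Let $W_N=\{-N,\dots,N\}^r$. Let $\mathcal C_N$ be the family of orbits that meet $Y(W_N)$, and put $s_N=|\mathcal C_N|$ and $Q_N=Q(\mathcal C_N)$.

Consider an edge from $w$ to $v=w+e_k$ in $W_N$ with $u(w)\neq u(v)$. By (6), the distinct points $u(w)+v\cdot\delta$ and $u(v)+v\cdot\delta$ have the same value. Hence
$$u(w)+v\cdot\delta\in Q_N,\qquad u(v)+v\cdot\delta\in Q_N. \tag{10}$$

*Step 1: an orbit with few coincidences is small or dominant.* Let $O\in\mathcal C_N$ and $q=|Q_N\cap O|$, and suppose $q<N$. We claim that either $|Y(W_N)\cap O|\le q^2$, or $Y$ maps more than half of the sites of $W_N$ into $O$.

For $t\in O$ let $S_t=\{w\in W_N:u(w)=t\}$. Call an axis-parallel line of $W_N$ *mixed* for $t$ if it meets $S_t$ without being contained in it. By (10), a mixed line contains a site $v$ with $t+v\cdot\delta\in Q_N\cap O$. There are at most $q$ such sites, so at most $q$ lines in each direction are mixed for $t$.

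Suppose that some $S_t$ contains a whole line, say in direction 1. Put $\ell=2N+1$. Let $a_j$ count the sites of $S_t$ in the slice through this line spanned by directions $1,\dots,j$. These sites lie on distinct lines in direction $j+1$, of which at most $q$ are mixed. Thus $a_1=\ell$ and $a_{j+1}\ge(a_j-q)\ell$. It follows that
$$\frac{|S_t|}{\ell^r}\ge1-q\sum_{j\ge1}\ell^{-j}=1-\frac q{2N}>\frac12 .$$

Otherwise, take any $w\in W_N$ with $Y(w)\in O$. The lines through $w$ in directions 1 and 2 are both mixed for $t=u(w)$. Hence
$$Y(w)\in(p_1+\mathbb Z\delta_1)\cap(p_2+\mathbb Z\delta_2)\quad\text{for some }p_1,p_2\in Q_N\cap O.$$
Each such intersection has at most one point, because $\delta_1,\delta_2$ are independent over $\mathbb Q$. This proves the claim.

*Step 2: the array meets finitely many orbits.* Suppose instead that $s_N\to\infty$. Set
$$\varepsilon=\frac1{5d+4},\qquad K=\lceil6d/\varepsilon\rceil,\qquad T=\lceil K^2/\varepsilon\rceil .$$
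Since $s_N\le(2N+1)^r$ cannot grow exponentially, there are arbitrarily large $N$ with $s_{N+T}\le(1+\varepsilon)s_N$. Choose one with $N>K$ and $\varepsilon s_N\ge r$, and write $s=s_N$. Then
$$s_{N+T}+r\le(1+2\varepsilon)s,$$
and (8) gives $|Q_{N+T}|\le6ds$.

At most $\varepsilon s$ orbits contain more than $K$ points of $Q_{N+T}$. Apply Step 1 in $W_{N+T}$ to the other orbits. At most one of them receives more than half of the sites, and $1\le\varepsilon s$. So at least $(1-2\varepsilon)s$ orbits $O\in\mathcal C_N$ satisfy $|Y(W_{N+T})\cap O|\le K^2$.

For each of these orbits, the set $Y(W_j)\cap O$ grows from $j$ to $j+1$ for at most $K^2$ indices $j\in\{N,\dots,N+T-1\}$. By averaging, there is an index $j$ at which at most $K^2s/T\le\varepsilon s$ of these sets grow. Thus at least $(1-3\varepsilon)s$ orbits satisfy
$$Y(W_j)\cap O=Y(W_{j+1})\cap O\ne\emptyset .$$
By (6), we can apply (9) to $F=Y(W_j)$ and $F'=Y(W_{j+1})$. It gives
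$$(d+1)(1-3\varepsilon)s\le d(1+2\varepsilon)s .$$
This says that $1\le(5d+3)\varepsilon$, a contradiction.

*Step 3: conclusion.* Let $\mathcal C$ be the finite family of orbits that $Y$ meets. By (8), $Q=Q(\mathcal C)$ is finite. Fix a value $t$ of $u$. By (10), every edge $\{v-e_k,v\}$ with exactly one endpoint in $u^{-1}(t)$ has $t+v\cdot\delta\in Q$. There are finitely many such edges, so they all lie in some $W_R$. Since $r\ge2$, the set $\mathbb Z^r\setminus W_R$ is connected. Therefore $u^{-1}(t)$ is finite or has a finite complement.

If some level set of $u$ has a finite complement, we are done. Otherwise all level sets are finite. Then every axis-parallel line through a site $w$ leaves the level set of $w$. As in Step 1, $Y(w)$ lies in $(Q+\mathbb Z\delta_1)\cap(Q+\mathbb Z\delta_2)$, which is a finite set. ∎

**Lemma 3.** *There is a Borel null set $\mathcal N\subset\mathbb R^d$ with the following properties.*

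*(i) Every consistent array with all its values outside $\mathcal N$ is straight.*

*(ii) If $z\notin\mathcal N$, $y\in\mathbb R^d$ and $g(y+\delta_j)=g(z+\delta_j)$ for $j=0,\dots,r$, then $y=z$.*

**Proof.** *Arrays with a finite image.* Let $F$ be the union of the images of finitely many such consistent arrays, and suppose that $F$ meets $s$ orbits. By (6), $g(F+\delta_k)\subseteq g(F)$ for $1\le k\le r$. So (9) with $F'=F$ gives $rs\le d(s+r)$, that is, $s\le dr$. Hence the union $E_{\rm fin}$ of the images of all such arrays meets at most $dr$ orbits. In particular, it is countable.

*Arrays with a finite defect.* For $R\ge0$, let $E_R$ be the set of $t\in\mathbb R^d$ for which some consistent array is not straight but has offset $t$ outside $W_R$. This is a projection of a Borel set in the variables $(t,Y|_{W_R})$, so it is measurable by (F3).

We claim that $E_R$ meets every orbit in a finite set. Suppose instead that $t+v_i\cdot\delta\in E_R$ for infinitely many distinct $v_i\in\mathbb Z^r$, with witnessing arrays $Y_i$. After passing to a subsequence, $\|v_i-v_j\|_\infty>2R+2$ for $i\ne j$. Define
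$$Y(w)=\begin{cases}Y_i(w-v_i)&\text{if }w\in v_i+W_R\text{ for some }i,\\ t+w\cdot\delta&\text{otherwise.}\end{cases}$$
Outside $v_i+W_R$ we have $Y_i(w-v_i)=t+w\cdot\delta$, and each edge meets at most one of the boxes. So on each edge $Y$ agrees with a consistent array, and $Y$ is consistent. Its offset equals $t$ at infinitely many sites, so its image is infinite. Its offset also differs from $t$ at infinitely many sites. This contradicts Lemma 2 and proves the claim.

Now suppose that $E_R$ has a bounded subset $E$ of positive measure. The group $\Gamma_0$ has rank $d+1$, so by (F1) it contains distinct elements $\gamma_i\to0$. By (F4), the measure of $\{t\in E:t+\gamma_i\notin E\}$ tends to zero. Pass to a subsequence along which these measures are summable. By Borel–Cantelli, almost every $t\in E$ has $t+\gamma_i\in E$ for all large $i$. This contradicts the claim, so $E_R$ is null.

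*The set $\mathcal N$.* Let $\mathcal N$ be a Borel null set containing $E_{\rm fin}\cup\bigcup_R(E_R+\Gamma_0)$. By Lemma 2, a consistent array that is not straight takes a value in $E_{\rm fin}$ or in some $E_R+\Gamma_0$. This proves (i).

For (ii), put $Y(0)=y$ and $Y(w)=z+w\cdot\delta$ for $w\neq0$. The hypothesis for $j=0$ gives (6) on the edges from $-e_k$ to $0$. The hypothesis for $j=k$ gives it on the edge from $0$ to $e_k$. So $Y$ is consistent. If $y\ne z$, then $z\in E_0\subseteq\mathcal N$, a contradiction. ∎

#### 6.1.4 Identification

Suppose now that Assumptions 1 and 2 hold and that $\Gamma$ is dense. A finitely generated subgroup of rank at most $d$ is a lattice or lies in a proper subspace. Hence $\Gamma$ has rank at least $r=d+1$. After reordering the perturbations, $\delta_1,\dots,\delta_r$ are independent over $\mathbb Q$.

Take $\mathcal N$ from Lemma 3 and put $\Omega=\mathbb R^d\setminus\mathcal N$. By Lemma 3(ii), $G$ is injective on $\Omega$. By (F3), $G(\Omega)$ is Borel and $G|_\Omega$ has a Borel inverse $\psi:G(\Omega)\to\Omega$. Extend $\psi$ by zero elsewhere.

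The next lemma recovers the pairs that the data do not contain.

**Lemma 4.** *Let $Z'$ have a positive density on $\mathbb R^{d'}$, and let $G'(y)=(g'(y+\delta'_k))_{k=0}^m$ with $\delta_0'=0$. If $G'(Z')$ has the same law as $X$, then $b=\psi\circ G'$ satisfies*
$$b(y+\delta'_k)=b(y)+\delta_k\qquad\text{for a.e. }y\text{ and all }k.$$

**Proof.** We have $G'(Z')\in G(\Omega)$ almost surely. Since $Z'$ has a positive density, $G'(y)\in G(\Omega)$ for a.e. $y$. The group $\Gamma'$ generated by the $\delta'_k$ is countable. Therefore
$$\Omega'=\{y:\ G'(y+\gamma')\in G(\Omega)\text{ for all }\gamma'\in\Gamma'\}$$
is $\Gamma'$-invariant and has a null complement. For $y\in\Omega'$ we have $b(y)\in\Omega$ and $G(b(y))=G'(y)$. Reading component $k$ at $y$, and component $0$ at $y+\delta_k'$, gives
$$g\big(b(y)+\delta_k\big)=g'(y+\delta'_k)=g\big(b(y+\delta'_k)\big),\qquad 0\le k\le m. \tag{11}$$

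Fix $y\in\Omega'$. By (11), the array $Y(w)=b(y+\sum_{j\le r}w_j\delta'_j)$ is consistent. Its values lie outside $\mathcal N$, so it is straight by Lemma 3(i). Hence $b(y+\delta'_j)=b(y)+\delta_j$ for $0\le j\le r$.

For any $k\le m$ and $0\le j\le r$, two uses of (11) now give
$$g\big(b(y+\delta'_k)+\delta_j\big)=g'(y+\delta'_k+\delta'_j)=g\big(b(y+\delta'_j)+\delta_k\big)=g\big(b(y)+\delta_k+\delta_j\big).$$
Since $b(y+\delta'_k)\notin\mathcal N$, Lemma 3(ii) yields $b(y+\delta'_k)=b(y)+\delta_k$. ∎

**Proof of Theorem 1(a).** The choice $d'=d$, $f=\psi$, $g'=g$, $\delta'_k=\delta_k$ is a solution, because $\psi(X)=Z$ almost surely.

Take any solution. Put $a=f\circ G$ and $Z'=a(Z)$. By (3), $G'(Z')=X$ almost surely, so Lemma 4 applies, and $b(Z')=\psi(X)=Z$ almost surely. It follows that $a(b(Z'))=Z'$ almost surely. Since $Z'$ has a positive density, $a(b(y))=y$ for a.e. $y$. Both $Z'$ and $Z'+\delta'_k$ have densities, so almost surely
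$$a(Z+\delta_k)=a\big(b(Z')+\delta_k\big)=a\big(b(Z'+\delta'_k)\big)=a(Z)+\delta'_k .$$

Since $Z$ has a positive density and $\Gamma$ is dense, Lemma 1 gives $a(z)=Az+c$ a.e., with $A\delta_k=\delta'_k$. The vector $AZ+c$ has a density on $\mathbb R^{d'}$, so $A$ is surjective. Lemma 1 applied to $b$ gives a linear map $L$ with $L\delta'_k=\delta_k$. The $\delta_k$ span $\mathbb R^d$, so $LA=I$ and $A$ is injective. Thus $d'=d$ and $A$ is invertible. Finally, (3) with $k=0$ gives $g'(Az+c)=g(z)$ a.e. ∎

**Proof of Theorem 1(b).** Here $\Gamma$ is not dense. By (F1), there is $\omega\ne0$ with $\langle\omega,\delta_k\rangle\in\mathbb Z$ for all $k$. Choose $v\neq0$ with $2\pi\|v\|\|\omega\|<1$, and set
$$\varphi(z)=z+v\sin\big(2\pi\langle\omega,z\rangle\big).$$
This is the identity plus an analytic contraction, so it is an analytic diffeomorphism. It is not affine, because $\varphi(z)-z$ is bounded and not constant.

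Since $\varphi(z+\delta_k)=\varphi(z)+\delta_k$, we have $(g\circ\varphi^{-1})(\varphi(Z)+\delta_k)=X_k$ for all $k$. Also $\varphi(Z)$ has a positive density. If a solution has $f(X)=AZ+c$ with $A$ invertible, then the encoder $x\mapsto\varphi(A^{-1}(f(x)-c))$, the decoder $g\circ\varphi^{-1}$ and the guesses $\delta_k$ form the required solution. ∎

**Proof of Theorem 2.** By Theorem 1(a), $f(X)=AZ+c$ and $Ae_i=\delta'_i/b_i$. An invertible matrix with one-sparse columns has the form $\Pi\Lambda$. The solution $(\psi,g,\Delta)$ has the required sparsity.

To check density, let $\omega$ have an integer inner product with every perturbation. In the first design, the numbers $n_i=\omega_ib_i$ and $\sum_in_iv_i/b_i$ are integers. Rational independence forces every $n_i=0$. In the second design, $\omega_ib_i$ and $\omega_i\tilde b_i$ are integers, and irrationality forces $\omega_i=0$. In both cases $\Gamma$ is dense by (F1).

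If $m\le d$, then $\Gamma$ has rank at most $d$ and is not dense. If there are fewer than $2d$ perturbations and all are one-sparse, some coordinate is changed by at most one of them. The projection of $\Gamma$ onto that coordinate is discrete, so again $\Gamma$ is not dense. ∎

**Proof of Theorem 3.** Take $A$ from Theorem 1(a). Assumption 3 gives $A\mathbb R^{\mathcal B_j}\subseteq\mathbb R^{\mathcal B'_j}$, with equality because the dimensions agree. An invertible map preserves intersections of subspaces. Hence
$$\Big|\bigcap_{j\in J}\mathcal B_j\Big|=\Big|\bigcap_{j\in J}\mathcal B'_j\Big|\qquad\text{for every nonempty }J\subseteq\{1,\dots,s\}.$$
By inclusion–exclusion and $d'=d$, each pattern of membership occurs equally often in the two families of blocks. So there is a permutation $\pi$ with $\pi(\mathcal B_j)=\mathcal B'_j$ for all $j$. Let $\Pi e_i=e_{\pi(i)}$ and $M=\Pi^{-1}A$. Then $M$ maps each $\mathbb R^{\mathcal B_j}$ into itself, which is exactly condition (4).

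Conversely, let $A=\Pi M$, where $M$ is invertible and satisfies (4). The encoder $A\psi+c$, the decoder $y\mapsto g(A^{-1}(y-c))$ and the guesses $A\delta_k$ solve (3). They satisfy Assumption 3 with $\mathcal B'_j=\pi(\mathcal B_j)$. ∎

### 6.2 Extensions

A learner may fit only the law of $X$, with a model whose latent is not a function of the observations. Such a model can carry unused coordinates. The smallest dimension that fits is still the true one, and in that dimension the model is unique up to an affine map.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\Gamma$ is dense. Let $Z'$ have a positive density on $\mathbb R^{d'}$, let $\delta_0'=0$, and suppose that $(g'(Z'+\delta'_k))_{k=0}^m$ has the same law as $X$. Then $d'\ge d$. If $d'=d$, there are an invertible $A$ and a vector $c$ such that $\delta'_k=A\delta_k$ for all $k$, $g'(Az+c)=g(z)$ a.e., and $Z'$ has the law of $AZ+c$.*

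**Proof.** Lemmas 4 and 1 give a linear map $L:\mathbb R^{d'}\to\mathbb R^d$ with $L\delta'_k=\delta_k$. It is surjective, so $d'\ge d$.

If $d'=d$, then $L$ is invertible, and $\Gamma'=L^{-1}\Gamma$ is dense. Lemma 1 then gives $b(y)=Ly+c_0$ a.e. By (11) with $k=0$, we have $g'=g\circ b$ a.e. Moreover, $b(Z')=\psi(G'(Z'))$ has the law of $\psi(X)=Z$. Take $A=L^{-1}$ and $c=-L^{-1}c_0$. ∎
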